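# A necessary and sufficient convergence condition for memoryless working set rules in box-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study decomposition methods for minimizing a continuously differentiable, possibly nonconvex, function over a box. Cassioli and Sciandrone gave sufficient conditions on the working set for all limit points to be stationary. We consider all memoryless rules that choose among the variables violating optimality, using only the values, bounds and partial derivatives of those variables, and we determine exactly which of them converge on every box. Our condition is sufficient even with inexact subproblems and arbitrary additional variables. If it fails, there is a smooth counterexample with two more variables. For exact subproblems and bounded iterates we prove two further results. The unsafeguarded method that selects the $m$ largest components of the reduced gradient converges for every objective in $n$ variables if and only if $n\le 2m+1$. In any dimension, selecting the largest component together with its near ties drives the reduced gradient to zero along a subsequence.

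**Keywords** Decomposition methods · Working set selection · Reduced gradient · Global convergence

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{s.t. } l\le x\le u, \tag{1}$$

with $f$ continuously differentiable on $\mathbb R^n$ and $-\infty\le l_i<u_i\le\infty$. Convexity is never assumed. When $n$ is large, it is common to optimize a few variables at a time, as follows.

### 1.1 General decomposition scheme

**Data.** $x^0$ with $l\le x^0\le u$.

**For** $k=0,1,\dots$, select a working set $W^k\subseteq\{1,\dots,n\}$ and compute

$$x^{k+1}\in\arg\min_{x\in S^k}f(x),\qquad S^k=\{x:\ l\le x\le u,\ \ x_i=x_i^k\ \text{for } i\notin W^k\}. \tag{2}$$

We call a sequence satisfying (2) *exact*. We call a method *convergent* if all limit points of its sequences are stationary. Without convexity, an exact step can be long and yet barely reduce $f$. Powell [12] showed that cyclic selection can then fail, although it converges when there are only two blocks [5].

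Greedy rules behave better. Tseng and Yun [13] proved convergence without convexity for Gauss–Southwell rules based on the projected gradient. The maximum violation decomposition (MVD) method, which originates in [6], ranks the variables by the reduced gradient instead. That quantity is discontinuous at the bounds, and the known analyses need something more. Lin [8] assumes strictly convex subproblems, Palagi and Sciandrone [11] add a proximal term, and Karimireddy et al. [7] obtain rates for convex objectives.

The closest work to ours is that of Cassioli and Sciandrone [3]. Their $\epsilon$-MVD algorithm enlarges the working set when the leading variable is within $\epsilon$ of the bound it moves towards. They prove that it converges for nonconvex $f$, whatever other variables are added [3, Proposition 5]. General sufficient conditions for convergence are given in [4,9,10], and complexity bounds for regularized steps in [1]. To our knowledge, it has not been determined what a rule *must* satisfy on nonconvex problems, or whether the safeguard in [3] is needed at all.

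We prove three results.

- For memoryless rules that use only the data of the violating variables, a local stability condition is necessary and sufficient for convergence on all boxes (Proposition 3). The sufficiency part uses standard arguments. It shows that one index from the set prescribed by $\epsilon$-MVD, and one Armijo step, are enough when $\epsilon<\min_i(u_i-l_i)$. The main contribution is necessity.
- For bounded exact sequences, MVD with the $m$ leading variables and arbitrary additional ones converges for every $f$ if and only if $n\le 2m+1$ (Proposition 5). In particular, the theorem of [3] extends to $\epsilon=0$ precisely when $n\le3$.
- In any dimension, suppose that the leading variable is selected together with its near ties, and that any additional variables are at their bounds. Then every bounded exact sequence satisfies $\liminf_k\|\nabla^{\rm red}f(x^k)\|=0$ (Proposition 6). No $\epsilon$ and no proximal term are used. For MVD itself this conclusion is false.

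## 2 Notation and preliminary results

We write $\mathcal F$ for the box in (1) and $[\cdot]^+$ for the projection onto it. For a vector $z$ and an index set $N$, the vector $z_N$ is obtained by setting the components outside $N$ to zero.

*On stationarity conditions*

For $x\in\mathcal F$ and $g\in\mathbb R^n$, the room available for descent in coordinate $i$ is

$$\delta_i(x,g)=\begin{cases}x_i-l_i&\text{if }g_i>0,\\ u_i-x_i&\text{if }g_i<0,\\ 0&\text{if }g_i=0.\end{cases}$$

The indices in $V(x,g)=\{i:\delta_i(x,g)>0\}$ are called *violators*. Clearly

$$V(\bar x,\bar g)\subseteq V(x,g)\quad\text{for all }(x,g)\text{ close enough to }(\bar x,\bar g). \tag{3}$$

Put $V(x)=V(x,\nabla f(x))$. The reduced gradient is $\nabla^{\rm red}f(x)=(\nabla f(x))_{V(x)}$, and $x$ is stationary if and only if $V(x)=\emptyset$. Along a sequence we write $r^k=\nabla^{\rm red}f(x^k)$ and $\delta_i^k=\delta_i(x^k,\nabla f(x^k))$.

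*On the Armijo-type line search*

Given an index set $C^k$, let $d^k=([x^k-\nabla f(x^k)]^+-x^k)_{C^k}$. Then $x^k+d^k\in\mathcal F$ and $\nabla f(x^k)^Td^k\le-\|d^k\|^2$. Fix $\gamma\in(0,1)$, and let $\lambda^k$ be the largest $\lambda\in\{1,1/2,1/4,\dots\}$ with

$$f(x^k+\lambda d^k)\le f(x^k)+\gamma\lambda\nabla f(x^k)^Td^k.$$

We shall use the descent requirement

$$f(x^{k+1})\le f(x^k+\lambda^kd^k). \tag{4}$$

An exact sequence satisfies (4) for every choice of $C^k\subseteq W^k$. The next argument is classical (cf. [2]).

**Proposition 1** *Let $\{x^k\}\subset\mathcal F$ satisfy (4), and let $x^k\to\bar x$ along an infinite set $K$. Then $C^k\cap V(\bar x)=\emptyset$ for all large $k\in K$.*

*Proof* Otherwise there is a subsequence on which $C^k$ is constant and meets $V(\bar x)$. On it, $d^k\to d\neq0$ with $\nabla f(\bar x)^Td<0$. The values $f(x^k)$ decrease to $f(\bar x)$, so $\lambda^k\to0$ on the subsequence. Hence the step $2\lambda^k$ is eventually rejected. The mean value theorem then gives $\nabla f(\bar x)^Td\ge\gamma\nabla f(\bar x)^Td$, a contradiction. □

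*On exact sequences*

For a bounded exact sequence, $f(x^k)$ decreases to a finite number $f^*$, which is the value of $f$ at every limit point. Optimality in (2) also gives

$$W^{k-1}\cap V(x^k)=\emptyset. \tag{5}$$

**Proposition 2** *Let $\{x^k\}$ be a bounded exact sequence, and let $\eta,\rho>0$. For all large $k$, every $i\in W^k$ with $|r^k_i|\ge\eta$ satisfies $\delta^k_i\le\rho$.*

*Proof* The gradient is uniformly continuous on bounded sets. Hence there is $s\in(0,\rho]$, independent of $k$ and $i$, such that a descent step of length $s$ in such a coordinate reduces $f$ by at least $\eta s/2$. If $\delta_i^k>\rho$, this step stays in $S^k$, so $f(x^k)-f(x^{k+1})\ge\eta s/2$. This can happen only finitely often. □

*On the $\epsilon$-MVD algorithm*

With $g=\nabla f(x)$, the rule of [3] can be stated as follows. Suppose that some violator $i$ with the largest $|g_i|$ satisfies one of these conditions:

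- (a) $l_i+\epsilon\le x_i\le u_i-\epsilon$;
- (b) $x_i\le l_i+\epsilon$ and $g_i<0$;
- (c) $x_i\ge u_i-\epsilon$ and $g_i>0$.

Then $i$ alone is prescribed. Otherwise the positive and negative components of $g$ are treated separately. For each sign, the rule prescribes a violator maximizing $|g_i|$ subject to $\delta_i\ge\epsilon$, and all violators of that sign with larger $|g_i|$. If no violator of that sign has $\delta_i\ge\epsilon$, it prescribes all of them.

For $\epsilon=0$, and also for $\epsilon\ge\max_i(u_i-l_i)$, one of (a)–(c) always holds. The rule then just selects a largest component of the reduced gradient.

## 3 A necessary and sufficient condition

The *violation data* of $(x,g)$ are the tuples $(i,l_i,u_i,x_i,g_i)$ with $i\in V(x,g)$. A *rule* assigns to any nonempty violation data a nonempty family of nonempty subsets of $V(x,g)$, called *cores*. When there are no violators, the only core is $\emptyset$.

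Thus a rule has no memory, ignores the variables that satisfy the optimality conditions, and is defined on boxes of every dimension. No continuity is required. The Gauss–Southwell rule and the $\epsilon$-MVD rule are examples.

**Core decomposition algorithm**

**Data.** A rule and $x^0\in\mathcal F$.

**For** $k=0,1,\dots$

- choose a core $C^k$ of $(x^k,\nabla f(x^k))$ and any $W^k\supseteq C^k$;
- choose any $x^{k+1}\in S^k$ satisfying (4).

We say that a rule is **stable on $\mathcal F$** if every pair $(\bar x,\bar g)\in\mathcal F\times\mathbb R^n$ with $V(\bar x,\bar g)\ne\emptyset$ has a neighborhood in $\mathcal F\times\mathbb R^n$ in which all cores intersect $V(\bar x,\bar g)$.

The definition does not involve an objective function. An unstable rule makes poor choices along some sequence of pairs $(x,g)$, but one might hope that exact minimization never produces such a sequence. Part (ii) below rules this out as soon as two more variables are present.

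**Proposition 3** *Let a rule and a box $\mathcal F$ be given.*

*(i) If the rule is stable on $\mathcal F$, then for every continuously differentiable $f$, every limit point of every sequence generated by the core decomposition algorithm is stationary.*

*(ii) If the rule is not stable on $\mathcal F$, let $I,I'$ be any closed intervals with nonempty interior. Then there are a $C^\infty$ objective and a bounded sequence, generated by the algorithm on $\mathcal F\times I\times I'$, that has a nonstationary limit point. Moreover, for all $k$, $W^k=C^k$ and $x^{k+1}$ is the unique solution of (2).*

*Hence a rule is convergent for all boxes and all objectives if and only if it is stable on all boxes.*

*Proof* Suppose that $x^k\to\bar x$ along $K$ and $V(\bar x)\ne\emptyset$. Stability at $(\bar x,\nabla f(\bar x))$ gives $C^k\cap V(\bar x)\neq\emptyset$ for large $k\in K$, contradicting Proposition 1. This proves (i). Part (ii) is proved in the Appendix. □

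To apply the result, for $\tau>0$ put

$$\psi_i^\tau(x,g)=|g_i|\min\{\delta_i(x,g),\tau\}.$$

This function is continuous, and it is positive exactly when $i\in V(x,g)$.

**Corollary 1**

*(i) Fix $\tau,c>0$. If every core contains an index $i$ with $\psi^\tau_i\ge c\max_j\psi^\tau_j$ whenever there are violators, the rule is stable.*

*(ii) Let $0<\epsilon<\min_i(u_i-l_i)$ and $\tau=\min\{\epsilon,\min_i(u_i-l_i)-\epsilon\}$. The set prescribed by $\epsilon$-MVD contains a maximizer of $\psi_i^\tau$. Convergence is therefore retained if only this index is prescribed and (2) is relaxed to (4).*

*(iii) A rule that depends only on the reduced gradient is convergent on all boxes if and only if its only core is always the whole set of violators.*

*Proof* (i) Near a pair $(\bar x,\bar g)$ that has violators, $\max_j\psi_j^\tau$ is bounded away from zero. For $i\notin V(\bar x,\bar g)$, the value $\psi_i^\tau$ tends to zero as that pair is approached.

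(ii) In cases (a)–(c), the prescribed violator has the largest $|g_i|$ and satisfies $\delta_i\ge\tau$. In the remaining case, for every omitted violator $i$ there is a prescribed $j$ with $|g_j|\ge|g_i|$ and $\delta_j\ge\epsilon$.

(iii) Selecting all violators is stable by (3). Conversely, suppose that a core omits a violator $v$ when the reduced gradient is $g\in\mathbb R^p$. On $[0,1]^p$, keep $g$ fixed. Put each violator other than $v$ at distance $1/t$ from the bound it moves towards, and set the remaining coordinates to $1/2$. The same core is admissible for all $t\geq2$, but $v$ is the only violator in the limit $t\to\infty$. The rule is thus unstable on $[0,1]^p$, and Proposition 3(ii) applies. □

The statement of [3, Proposition 5] allows any $\epsilon>0$. Some upper bound such as that in (ii) is needed there: Example 1 below shows failure for $\epsilon=1$ on the unit cube.

## 4 Decomposition algorithms based on the reduced gradient alone

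Corollary 1(iii) leaves two possibilities for a method that ignores the distances to the bounds. It may converge in restricted dimension, or it may have a weaker convergence property. Both occur. In this section $i_1,\dots,i_n$ denotes any ordering of the indices such that

$$|r^k_{i_1}|\ge|r^k_{i_2}|\ge\dots\ge|r^k_{i_n}|. \tag{6}$$

**MVD($m$) algorithm**

**Data.** $x^0\in\mathcal F$ and an integer $1\le m\le n$.

**For** $k=0,1,\dots$, put $T^k=\{i_1,\dots,i_m\}$, choose any $W^k\supseteq T^k$, and compute $x^{k+1}$ by (2).

Let $\nu_k=\max\{|r_i^k|:i\notin W^k\}$, with $\max\emptyset=0$. Suppose that $n\le2m+1$, $k\ge1$ and $\nu_k>0$. Then $x^k$ has at least $m+1$ violators, while $|W^{k-1}|\ge m$. By (5), we must have $n=2m+1$ and

$$W^{k-1}=T^{k-1},\qquad V(x^k)=\{1,\dots,n\}\setminus W^{k-1}=T^k\cup\{j\}, \tag{7}$$

where $j\notin W^k$ and $|r_j^k|=\nu_k$.

The key fact is that a large omitted violation forces another one at the *preceding* iteration.

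**Proposition 4** *Let $n\le2m+1$, and let $\{x^k\}$ be a bounded sequence generated by MVD($m$). Suppose that $\nu_k\ge\eta>0$ and $x^{k-1}\to\bar y$ along an infinite set $K$. Then there is an index $v$ such that, for infinitely many $k\in K$,*

$$v\notin W^{k-1},\qquad |r_v^{k-1}|\ge\eta/2,\qquad \nabla_vf(\bar y)\,(x_v^{k-1}-\bar y_v)>0. \tag{8}$$

*Proof* After shrinking $K$, we may assume that $x^k\to\bar x$ and that $T=T^k$ and the index $j$ in (7) are constant. Put

$$N=T\cup\{j\},\qquad \bar g=\nabla f(\bar x),\qquad h=h^k=(x^k-\bar x)_N,\qquad \Delta=f(x^k)-f^*.$$

We have $x^{k-1}_N=x^k_N$, $\bar y_N=\bar x_N$, and $|\bar g_i|\ge\eta$ for $i\in N$. For $i\in T$, Proposition 2 shows that $\bar x_i$ is the bound towards which $-\bar g_i$ points. Thus $\bar g_ih_i=|\bar g_i|\delta_i^k>0$ for large $k$, and in particular $h\ne0$. Below, $o$ denotes any term that is $o(\|h\|_1)$ along $K$.

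The points $\bar x+h$ and $\bar y+h$ belong to $S^{k-1}$, on which $x^k$ is optimal. Since $f(\bar x)=f(\bar y)=f^*$, we obtain

$$\Delta\le\bar g^Th+o,\qquad \Delta\le\nabla f(\bar y)^Th+o. \tag{9}$$

For each $t\in K$, the point $x^k-h^k+h^t$ belongs to $S^{t-1}$, so its value is at least $f^*$. Letting $t\to\infty$ gives $f(x^k-h)\ge f^*$. Also $x^k-h_T\in S^k$, so $f(x^k-h_T)\ge f^*$. The mean value theorem now yields

$$\Delta\ge\bar g^Th+o,\qquad \Delta\ge\bar g^Th_T+o. \tag{10}$$

The first inequality in (9) and the second in (10) show that the negative part of $\bar g_jh_j$ is $o$. Therefore $\bar g_jh_j=|\bar g_j||h_j|+o$, and $\bar g^Th\ge\eta\|h\|_1+o$. The other two inequalities then give

$$\nabla f(\bar y)^Th\ge\eta\|h\|_1+o.$$

Consequently some $v\in N$ satisfies $\nabla_vf(\bar y)h_v>\tfrac34\eta|h_v|$ for infinitely many $k\in K$. For these $k$, the number $h_v=x_v^{k-1}-\bar y_v$ is nonzero and tends to zero. So $x_v^{k-1}$ is eventually strictly between its bounds, and $r_v^{k-1}=\nabla_vf(x^{k-1})\to\nabla_vf(\bar y)$. This proves (8). □

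**Proposition 5**

*(i) If $n\le2m+1$, every limit point of a bounded sequence generated by MVD($m$) is stationary.*

*(ii) If $n\ge2m+2$, there are a $C^\infty$ objective and a sequence generated by MVD($m$) on $[0,1]^n$ that has a nonstationary limit point. In this sequence $W^k=T^k$ and all subproblems have unique solutions.*

*Proof* (i) Assume, for a contradiction, that $x^k\to\bar x$ along $K$ and $V(\bar x)\ne\emptyset$. By (3) and Proposition 1,

$$V(\bar x)\subseteq V(x^k)\setminus W^k\quad\text{for large }k\in K. \tag{11}$$

We first show that $\nu_k$ is bounded away from zero for all large $k$, not only for $k\in K$. Let $\Pi$ be the finite set of points $p\in\mathbb R^n$ with $p_i\in\{l_i,u_i,\bar x_i\}$ for every $i$. Let $\kappa$ be the smallest nonzero number of the form $|\nabla_if(p)|$ with $p\in\Pi$. Choose $\rho>0$ such that

$$\|\nabla f(x)-\nabla f(p)\|_\infty<\kappa/4\quad\text{whenever }p\in\Pi,\ \|x-p\|_\infty\le\rho. \tag{12}$$

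There is $k_0$ such that the following hold for all $k>k_0$:

- if $\nu_k\ge\kappa/2$, then $\nu_{k-1}\ge\kappa/4$;
- if $i\in W^{k-1}$ and $|r_i^{k-1}|\ge\kappa/4$, then $\delta_i^{k-1}\le\rho$.

Indeed, infinitely many exceptions to the first statement would contradict Proposition 4, by boundedness. The second statement is Proposition 2.

Call $k$ *marked* if $\nu_k\ge\kappa/2$ and $x^k$ is within $\rho$ of $\Pi$ in the maximum norm. By (11), all large $k\in K$ are marked.

Let $k>k_0$ be marked. Then $\nu_{k-1}\ge\kappa/4$, and $W^{k-1}=T^{k-1}$ by (7). Hence each coordinate of $x^{k-1}$ indexed by $W^{k-1}$ is within $\rho$ of a bound. The other coordinates equal those of $x^k$, so $x^{k-1}$ is within $\rho$ of some $p\in\Pi$. By (12), $\nu_{k-1}$ differs by less than $\kappa/4$ from one of the numbers $|\nabla_if(p)|$. That number is nonzero, hence at least $\kappa$. It follows that $\nu_{k-1}>3\kappa/4$, and $k-1$ is marked. By backward induction, every $k\ge k_0$ is marked.

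Thus for $k\ge k_0$ we have $W^k=T^k$, and $|r_i^k|\ge\kappa/2$ for $i\in W^k$. A coordinate keeps its value until it is next selected. Proposition 2 therefore shows that every coordinate is either eventually constant, or has distance to its nearest bound tending to zero.

Apply Proposition 4 to the set $K+1$, with $\bar y=\bar x$. It gives an index $v$ such that, for infinitely many $k\in K$,

$$v\in V(x^k)\setminus W^k,\qquad \nabla_vf(\bar x)(x_v^k-\bar x_v)>0.$$

This coordinate is not eventually constant, so $\bar x_v$ is a bound. The displayed inequality then implies $v\notin V(\bar x)$. On the other hand, (7) and (11) give $V(\bar x)\subseteq\{v\}$. Hence $V(\bar x)=\emptyset$, a contradiction.

(ii) Consider the rule whose cores consist of $m$ largest violators, or of all violators when there are fewer than $m$. It is unstable on $[0,1]^{m+1}$, by the proof of Corollary 1(iii) with $g=(2,\dots,2,1)$. Proposition 3(ii) gives a counterexample on $[0,1]^{m+3}$.

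Append $n-m-3\ge m-1$ variables in $[0,1]$, start them at zero, and add the sum of their squares to the objective. They remain zero and have zero partial derivatives. Use them to complete every core with fewer than $m$ elements to a set of size $m$. Each resulting working set equals $T^k$ for an ordering (6), and the subproblem solutions remain unique. □

We now turn to arbitrary dimension. The following algorithm cuts the list (6) at its first relative gap. For $\theta$ close to 1 it prescribes a single variable, unless the leading components are nearly tied.

**Gap-MVD algorithm**

**Data.** $x^0\in\mathcal F$ and $\theta\in(0,1)$.

**For** $k=0,1,\dots$

- let $m_k$ be the least $j<n$ with $|r^k_{i_{j+1}}|\le\theta|r^k_{i_j}|$, or $m_k=n$ if there is none;
- put $G^k=\{i_1,\dots,i_{m_k}\}$;
- form $W^k$ by adding to $G^k$ any indices $i$ with $x_i^k\in\{l_i,u_i\}$;
- compute $x^{k+1}$ by (2).

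The proof compares two estimates of $f(x^{k+1})-f^*$. If the reduced gradient stayed large, all moving variables would lie close to bounds. The later iterations would then gain more from the remaining distances to the bounds than the current gradient allows.

**Proposition 6** *Every bounded sequence generated by Gap-MVD satisfies $\liminf_k\|\nabla^{\rm red}f(x^k)\|_\infty=0$. In particular, it has a stationary limit point, and it meets any positive tolerance on the reduced gradient after finitely many iterations.*

*Proof* Suppose that $\liminf_k\|r^k\|_\infty>0$. Put $\mu_k=\min_{i\in G^k}|r_i^k|$. By construction,

$$\mu_k\ge\theta^{n-1}\|r^k\|_\infty,\qquad |r_i^k|\le\theta\mu_k\quad(i\notin G^k). \tag{13}$$

Hence $\mu=\liminf_k\mu_k$ is positive and finite. For large $k$ the working set contains a violator, so $f(x^k)$ decreases strictly and $f(x^k)>f^*$.

Let $J$ be the set of indices selected infinitely often. Discard finitely many iterations, so that $W^k\subseteq J$ always. A selected variable is either at a bound or belongs to $G^k$. By Proposition 2, the distance from $x_i^k$ to its nearest bound therefore tends to zero for each $i\in J$.

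Obtain $p^k$ from $x^k$ by moving the coordinates in $J$ to their nearest bounds, and put $h^k=x^k-p^k$. Then $h^k\to0$. The points $p^k$ take finitely many values, and those taken infinitely often are limit points of $\{x^k\}$. Thus $f(p^k)=f^*$ for large $k$.

Let $t$ be large and $i\in W^t$. Either $h^t_i=0$, or $i\in G^t$ and $|h^t_i|=\delta_i^t$. In both cases $\nabla_if(x^t)h_i^t\ge\mu_t|h_i^t|$. Since $x^t-h^t_{W^t}\in S^t$, uniform continuity of the gradient gives

$$f(x^t)-f(x^{t+1})\ge(\mu-o(1))\,\|h^t_{W^t}\|_1. \tag{14}$$

Put $N=N^k=J\setminus W^k$. Each $i\in N$ is selected at some first time $t>k$, and then $h_i^t=h_i^k$. Summing (14) over $t>k$, we get

$$f(x^{k+1})-f^*\ge(\mu-o(1))\,\|h_N^k\|_1. \tag{15}$$

On the other hand, $p^k+h_N^k\in S^k$. If $i\in N$ and $h_i^k\neq0$, then $x_i^k$ is strictly between its bounds, so $|\nabla_if(x^k)|\le\theta\mu_k$ by (13). Therefore

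$$0<f(x^{k+1})-f^*\le f(p^k+h_N^k)-f(p^k)\le(\theta\mu_k+o(1))\,\|h_N^k\|_1. \tag{16}$$

In particular $h_N^k\ne0$. Comparing (15) with (16) and taking lower limits gives $\mu\le\theta\mu$, a contradiction.

Finally, by (3), any limit point of a subsequence with $r^k\to0$ is stationary. □

By Corollary 1(iii), the conclusion cannot be extended to all limit points. The gap cannot be dropped either: $\theta=1$ gives MVD(1), which may have no stationary limit point at all. The following example borrows from Powell [12] the idea of circling six vertices of a cube.

**Example 1** Let $\omega:\mathbb R\to[0,1]$ be $C^\infty$, with $\omega=1$ on $(-\infty,1/3]$ and $\omega(s)+\omega(1-s)=1$. Define

$$Q(a,b,c)=a+a^2+b+2b^2+(c-b^3)^2,\qquad \sigma(a,b,c)=(b,c,1-a),$$

$$H(a,b,c)=\omega(a)\omega(b)\omega(c)Q(a,b,c),\qquad F=\sum_{j=0}^5H\circ\sigma^j.$$

The map $\sigma$ is a symmetry of $[0,1]^3$ of order six, and $F\circ\sigma=F$. For $b,c<1/3$ only two terms of the sum survive:

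$$F(a,b,c)=\omega(a)Q(a,b,c)+(1-\omega(a))Q(b,c,1-a). \tag{17}$$

Let $s_0=1/4$ and $s_{k+1}=s_k^3$. Apply MVD(1), with no additional variables, to

$$f(x)=F(x_1,x_2,x_3)+x_4/2\quad\text{on }[0,1]^4,\qquad x^0=(s_0,s_1,s_2,1).$$

At $(s_k,s_{k+1},s_{k+2},1)$ the reduced gradient is $(1+2s_k,\ 1+4s_k^3,\ 0,\ 1/2)$, so the first coordinate is selected. With $b=s_{k+1}$, $c=b^3$ and $a\in[0,1]$, we have

$$Q(a,b,c)\ge b+2b^2>b+b^2+b^3+2b^6=Q(b,c,1-a)-(1-a-c^3)^2.$$

By (17), the unique minimizer in $a$ is $1-c^3=1-s_{k+3}$. The map $\sigma$ sends the new triple to $(s_{k+1},s_{k+2},s_{k+3})$. By symmetry and induction, $\sigma^k(x_1^k,x_2^k,x_3^k)=(s_k,s_{k+1},s_{k+2})$ and $x_4^k=1$ for all $k$. Since $\nabla_4f=1/2$, no limit point is stationary. The same sequence is generated by $\epsilon$-MVD for $\epsilon=0$ and for $\epsilon\ge1$.

Applied to $F$ alone, the one-variable Gauss–Southwell method also produces these triples, because the projected gradient has components of moduli $s_k,s_{k+1},0$. Its limit points are stationary, but $\|r^k\|_\infty>1$ for all $k$. So the termination property in Proposition 6 does not follow from stability.

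Our characterization does not cover rules with memory or randomization. The propositions give no convergence rates, and we have not tested Gap-MVD numerically.

## Appendix

*Proof of Proposition 3(ii)* By instability, there are pairs $(\xi^t,g^t)\to(\bar x,\bar g)$ and a fixed set $C$, which is a core of every $(\xi^t,g^t)$, such that

$$V(\bar x,\bar g)\neq\emptyset,\qquad C\cap V(\bar x,\bar g)=\emptyset.$$

By (3), $C\ne\emptyset$. Append the two new variables to all these pairs, with fixed interior values and zero gradient components. The violation data do not change. From now on $\mathcal F\subset\mathbb R^n$ denotes the enlarged box, so $n\ge4$.

For notational purposes only, translate and renumber so that $\bar x=0$, $1\in C$, and the new variables are $x_2$ and $x_n$. Then $2,n\notin C$. As no index of $C$ is a violator of $(0,\bar g)$,

$$\bar g_ix_i\ge0\qquad(i\in C,\ x\in\mathcal F). \tag{18}$$

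We first prescribe the iterates, and then build an objective that generates them.

*The iterates.* Choose an interior point $w$ of $\mathcal F$ with nonzero components. Choose $\rho\in(0,1)$ such that $|w_i|\ge4\rho$ for all $i$, $w+[-\rho,\rho]^n\subset\mathcal F$, and $\rho e_2\in\mathcal F$, where $e_2$ is the second unit vector. Put $a_t=2^{-t-1}\rho$.

Numbers $b_t\in(0,\rho/2]$ will be fixed in (23), independently of the sequence $(\xi^t,g^t)$. Passing to a subsequence, we may therefore assume that

$$\|\xi^t\|+\|g^t-\bar g\|\le b_t\qquad(t\ge0).$$

Define the feasible points

$$z^t=\xi^t+a_te_2,\qquad w^t=w+a_t(1,\dots,1).$$

The components of $z^t$ have modulus at most $\rho/2$. Those of $w^t$ have modulus at least $7\rho/2$.

Start from $x^0=z^0$, and let iteration $k$ change only the coordinate $j_k=1+(k\bmod n)$. Write $k=2nt+q$ with $0\le q<2n$. The new value of that coordinate is $w^t_{j_k}$ if $q<n$, and $z^{t+1}_{j_k}$ otherwise. Thus $x^{2nt}=z^t$.

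Call $k$ *special* if $q=0$, and *ordinary* otherwise. Put $W^k=C$ for special $k$ and $W^k=\{j_k\}$ for ordinary $k$. In both cases $j_k\in W^k$ and $j_{k-1},j_{k+1}\notin W^k$.

We claim that

$$\text{if }k'\notin\{k,k+1\},\text{ then }|x_i^{k'}-x_i^k|\ge a_t/4\text{ for some }i\notin W^k. \tag{19}$$

To see this, take $i=2$ if $q\in\{0,2n-1\}$, take $i=1$ if $1\le q\le n-1$, and take $i=n$ otherwise. Then $i\notin W^k$, and $x_i^k$ is one of $a_t$, $a_{t+1}$, $w_1+a_t$, $w_n+a_t$. Every other value assumed by coordinate $i$ differs from $x_i^k$ by at least $a_t/4$.

If instead $x_i^{k'}=x_i^k$, then $|k'-k|<n$. For $k'<k$, coordinate $j_{k-1}$ changes exactly once between the two iterates. For $k'>k+1$, coordinate $j_{k+1}$ does. Each change has size at least $3\rho$, which proves (19).

*The terms that determine the steps.* Let $\beta:\mathbb R\to[0,1]$ be $C^\infty$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Let $\alpha$ be a nondecreasing $C^\infty$ function with $\alpha(0)=0$, $\alpha>0$ on $(0,\infty)$, and $\alpha=1$ on $[\rho^2,\infty)$. For $k=2nt+q$ put $\eta_k=a_t/16$ and

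$$\phi_k(x)=\prod_{i\notin W^k}\beta\Big(\frac{x_i-x_i^k}{\eta_k}\Big)\cdot\begin{cases}\|x-x^{k+1}\|^2&\text{if }k\text{ is ordinary},\\ \alpha(\|x-x^{k+1}\|^2)&\text{if }k\text{ is special}.\end{cases}$$

Each $\phi_k$ is nonnegative and has zero value and gradient at $x^{k+1}$. By (19), it vanishes near every iterate other than $x^k$ and $x^{k+1}$. For special $k$, we have $\phi_k(x)=1$ when $\|x-x^k\|_\infty\le\eta_k$.

*The term that supplies the gradients $g^t$.* Put $\chi(x)=\prod_i\beta(x_i/\rho)$ and

$$A_t(x)=(g^t)^T(x-z^t)-\bar g^Tx=(g^t-\bar g)^Tx-(g^t)^T\xi^t,$$

$$P(x)=\chi(x)\Big[\bar g^Tx+\sum_{t\ge0}\beta\Big(\frac{8(x_2-a_t)}{a_t}\Big)A_t(x)\Big].$$

The coefficients of $A_t$ are $O(b_t)$. On bounded sets, the derivatives of order $s$ of the $t$-th summand are thus $O(2^{st}b_t)$. So $P$ is $C^\infty$ provided that $b_t\le2^{-t^2}$.

The function $P$ vanishes when $\|x\|_\infty\ge2\rho$. The summands have disjoint supports, so

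$$P(x)=\chi(x)\,(g^t)^T(x-z^t)\qquad\text{if }|x_2-a_t|\le a_t/8. \tag{20}$$

It follows that $P(x^k)=0$ for all $k$, that $\nabla P(z^t)=g^t$, and that $\nabla P(x^k)=0$ for ordinary $k$. With $M=2\rho\sqrt n+\|\bar g\|+1$, we also have

$$P=0\ \text{ on }S^k\ \text{ for ordinary }k,\qquad P\ge-Mb_t\ \text{ on }S^{2nt}. \tag{21}$$

Indeed, for $1\le q\le2n-2$, a coordinate of modulus at least $7\rho/2$ is fixed on $S^k$. For $q=2n-1$, use (20) with $t+1$ in place of $t$, together with $g^{t+1}_n=0$. For $q=0$, use (18), (20) and the identity

$$(g^t)^T(x-z^t)=\sum_{i\in C}\big[\bar g_ix_i+(g_i^t-\bar g_i)x_i-g_i^t\xi_i^t\big]\qquad(x\in S^{2nt}).$$

*The objective.* Put

$$D=1+(\|w\|_\infty+\rho)^2,\qquad \zeta_k=\min\{\eta_{k+1}^2,\ \alpha(\eta_{k+1}^2)\}.$$

Then $\phi_k(x^k)\le D$. Choose $c_k>0$ successively, so small that

$$2Dc_{k+1}<c_k\zeta_k \tag{22}$$

and that all derivatives of $c_k\phi_k$ of orders $0,\dots,k$ are bounded by $2^{-k}$ on $\{\|x\|\le k\}$. The numbers $\eta_k$ are fixed, and the iterates lie in a fixed bounded set. Hence the $c_k$ can be chosen independently of the sequence $(\xi^t,g^t)$. The same is then true of

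$$b_t=\min\{\rho/2,\ 2^{-t^2},\ c_{2nt}\zeta_{2nt}/(2M)\}. \tag{23}$$

Define

$$f=P+\sum_{k\ge0}c_k\phi_k.$$

The series and all its derivatives converge locally uniformly, so $f$ is $C^\infty$. Moreover, $f(x^k)=c_k\phi_k(x^k)\le Dc_k$.

*Each $W^k$ is a core.* For special $k$, we have $x^k=z^t$ and $\nabla f(x^k)=g^t$. This pair has the same violation data as $(\xi^t,g^t)$, so $C$ is a core. For ordinary $k$, we have $\nabla f(x^k)=2c_k(x^k-x^{k+1})$. Since $x^{k+1}$ is feasible, $V(x^k)=\{j_k\}$, and this singleton is the only possible core.

*Each $x^{k+1}$ is the unique solution of (2).* Let $x\in S^k$ with $x\ne x^{k+1}$. There are two cases.

Suppose first that $\|x-x^{k+1}\|_\infty>\eta_{k+1}$. Then $\phi_k(x)\ge\zeta_k$, and (21)–(23) give

$$f(x)\ge c_k\zeta_k/2>Dc_{k+1}\ge f(x^{k+1}).$$

Suppose next that $\|x-x^{k+1}\|_\infty\le\eta_{k+1}$. Then $P(x)=0$: for ordinary $k$ this is (21), and for special $k$ we have $|x_1|>2\rho$. Also $\phi_{k+1}(x)\ge\phi_{k+1}(x^{k+1})$. If $k+1$ is special, both sides equal 1. If $k+1$ is ordinary, the cutoff factors equal 1, and $x-x^{k+1}$ is orthogonal to $x^{k+2}-x^{k+1}$ because $j_{k+1}\notin W^k$. Since $\phi_k(x)>0$, we conclude that

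$$f(x)\ge c_k\phi_k(x)+c_{k+1}\phi_{k+1}(x^{k+1})>f(x^{k+1}).$$

Thus the bounded sequence $\{x^k\}$ is generated by the algorithm in the required way. Finally, $z^t\to0$ and $\nabla f(z^t)=g^t\to\bar g$. Hence $0$ is a limit point with $V(0)=V(0,\bar g)\ne\emptyset$. □
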